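# Schedule-Free Annealing with One Particle via Antithetic Excursions

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *antithetic excursion sampling* (AES), a Monte Carlo integrator that stores a single particle. Its input is a finite library of intermediate distributions, joined by pairs of simulable forward and backward kernels, together with crude lower bounds on their normalizing constants. We prove that AES estimates the target's normalizing constant with mean relative error $\varepsilon$ after $\tilde O(mBR/\varepsilon^2)$ kernel calls. Here $m$ is the size of the library, $B$ is a known bound on the total number of bits by which the lower bounds are off, and $R$ is an effective resistance between the proposal and the target. No mixing assumption is made.

Consequently AES matches, up to polynomial factors in cost, every sequential Monte Carlo sampler that follows a fixed schedule through the library and whose weights do not collapse on the way. AES is not told the schedule. It also learns flat-histogram weights in polynomial time, assuming only that the ideally weighted chain mixes rapidly. We show that $\Omega(mR/\varepsilon^2)$ calls can be necessary, and that no algorithm can do without the condition on weight collapse.

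## 1 Introduction

We study the approximation of

$$\mathcal Z \doteq \int \hat\pi(x)\,dx \qquad\text{and}\qquad \mathcal I \doteq \int h(x)\pi(x)\,dx, \tag{1}$$

where $\pi=\hat\pi/\mathcal Z$ is a probability density and $|h|\le 1$. When $\pi$ is peaked and multimodal, importance sampling from a simple proposal $\pi_0$ rarely lands where the mass is. Annealed importance sampling (AIS) [17] and sequential Monte Carlo sampling (SMCS) [6] respond by moving weighted particles through a sequence of intermediate distributions. The user must choose that sequence and, if resampling is used, store a population.

Neufeld, Bowling and Schuurmans [18] proposed *antithetic Markov chain sampling* (AMCS) to avoid both a fixed chain length and a population. AMCS pairs a positive kernel with a negative one, makes the pair jointly symmetric through acceptance functions, and ends each trajectory by a stopping rule. They proved unbiasedness and, for a locally uniform proposal, a variance identity relative to importance sampling. Their comparison with annealing was empirical, and each method won on some problems. This leaves a basic question. *Can one particle with antithetic kernels and a stopping rule do what a population does with the best schedule?*

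We answer this up to polynomial factors, for populations whose weights do not collapse. Our particle wanders through a library of distributions in both directions and stops when it leaves through the proposal or runs out of time. Each distribution carries a weight. The weight starts too large and is halved only when there is statistical evidence that halving is safe.

The results are as follows.

- The error is controlled by an effective resistance (Theorem 1). The chain may mix arbitrarily slowly, and the algorithm does not need to know the resistance.
- The resistance is small, after discarding a little target mass, whenever a non-collapsing particle method, simulated tempering or parallel tempering works on the library (Theorems 2 and 3). Under local mixing it has a bound that does not depend on the number of modes (Theorem 4).
- If every distribution in the library has bounded resistance, a preliminary run yields an exactly unbiased estimator (Corollary 1). Its cost-adjusted variance matches a lower bound up to a constant (Theorem 5).

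**Notation** For a finite measure $\nu$ we write $\nu(g)=\int g\,d\nu$ and $|\nu|=\nu(1)$. The largest measure below both $\nu$ and $\nu'$ is $\nu\wedge\nu'$. All spaces are standard Borel and all functions are measurable. The symbol $\tilde O$ hides logarithmic factors, and $(a)_+=\max(a,0)$.

## 2 Background and Related Work

We first collect the ingredients of an SMCS sampler without putting them in any order.

**Definition 1.** *A* library *has nodes $j=0,\dots,M$, with $M\ge1$. Node $j$ carries a finite nonzero measure $\gamma_j$ on a space $\mathcal X_j$. We write $z_j=|\gamma_j|$ and $\pi_j=\gamma_j/z_j$. Node $0$ is the proposal, $\gamma_0=\pi_0$, and node $M$ is the target, $\gamma_M=\mathcal Z\pi$.*

*The nodes are joined by finitely many* links*, and every node meets at least one. A link $e$ from $i$ to $j$ (possibly $i=j$) is a pair of Markov kernels, $K_+$ from $\mathcal X_i$ to $\mathcal X_j$ and $K_-$ from $\mathcal X_j$ to $\mathcal X_i$. It defines*

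$$\Gamma_e^+(dx,dy)=\gamma_i(dx)K_+(x,dy),\qquad \Gamma_e^-(dx,dy)=\gamma_j(dy)K_-(y,dx), \tag{2}$$

*and the ratio $r_e=d\Gamma_e^-/d\Gamma_e^+\in[0,\infty]$ of their densities with respect to $\Gamma_e^++\Gamma_e^-$.*

A *call* is either a draw from $\pi_0$, or at most one kernel simulation together with one evaluation of a ratio. The ratio $r_e$ is the usual incremental weight of SMCS. Unlike SMCS, we require $K_-$ to be simulable.

Two kinds of link are especially common. An *identity link* leaves $x$ unchanged and has $r_e=d\gamma_j/d\gamma_i$. A *reversible loop* at $j$ has $K_+=K_-$ equal to a $\pi_j$-reversible kernel, so $r_e=1$. Together these describe AIS with reversible moves. The gradient kernels of [18] also form a link. Energy bins joined by a $\pi_0$-reversible proposal form a library as well.

A *schedule* is a fixed walk $j_0=0,j_1,\dots,j_T=M$ along links. Crossing a link backwards exchanges $K_+$ and $K_-$ and inverts $r_e$.

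A *particle method* on a schedule begins with finitely many weighted particles satisfying $\mathbb E\sum W\delta_X\le\pi_0$. At each stage every particle $(X,W)$ draws $Y\sim K_+(X,\cdot)$. It is then replaced by finitely many weighted copies of $Y$. Given everything drawn so far, their expected total weight must be at most $Wr_e(X,Y)$. The total final weight estimates $\mathcal Z$. This covers AIS, SMCS with any unbiased resampling rule, splitting and Russian roulette.

**Guarantees for particle methods.** Finite-sample bounds usually assume mixing at each stage, either globally or inside each mode [13, 16]. Aldous and Vazirani [1] analyze a population method on trees through a second-moment imbalance parameter. Guo, Tao and Chen [10] replace mixing by the Wasserstein action of a prescribed path of distributions. Their bound is the closest to ours in spirit. However, the action charges for transporting every intermediate distribution, whereas we charge only for mass that ends at the target and allow it any route. The memory cost of populations is examined in [23]. Forward and backward orbits reappear in [21, 24].

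**Learning weights.** Simulated tempering [9, 15] and multicanonical sampling [3] use one particle but need weights close to $1/z_j$. The Wang–Landau algorithm [26] learns them, and its general convergence theory is asymptotic [8]. The polynomial-time schemes we know of bootstrap through a sequence of chains, *each* of which must mix rapidly [11, 12, 20]. We know of no earlier polynomial bound that assumes rapid mixing only for the final, ideally weighted chain.

**Borrowed tools.** Our acceptance rule is the general Metropolis–Hastings rule [25]. Backtracking along a sequential construction goes back to [22], and regeneration at the proposal is used in [4, 9]. The bounds on resistance use the Rayleigh and Thomson principles [7]. Small Dirichlet energy without mixing is exploited in [2, 14]. Optimistic initialization is familiar from reinforcement learning [5], and our counters are CUSUM statistics [19].

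Our contribution is the way these combine. Optimism keeps every conductance above its ideal value, while the counters keep excursions short on average. These two facts alone force the estimate to be accurate.

## 3 Antithetic Excursion Sampling

The state is a pair $s=(j,x)$ with $x\in\mathcal X_j$. A link from $i$ to $j$ has a positive end at $i$ and a negative end at $j$. Node $0$ has one additional end, the *exit*. Let $d_j$ be the number of ends at node $j$, and let $m\doteq\sum_j d_j$.

Given positive weights $w$ with $w_0=1$, moves along a link from $i$ to $j$ are accepted with probabilities

$$A_+(x,y)=\min\Big(1,\frac{w_j\,r_e(x,y)}{w_i}\Big),\qquad A_-(y,x)=\min\Big(1,\frac{w_i}{w_j\,r_e(x,y)}\Big). \tag{3}$$

These satisfy a weighted form of the joint symmetry of [18]:

$$A_+\,w_i\Gamma_e^+=A_-\,w_j\Gamma_e^-=(w_i\Gamma_e^+)\wedge(w_j\Gamma_e^-)\doteq C_e^w. \tag{4}$$

We call $w$ *optimistic* if $w_jz_j\ge1$ for all $j$.

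**Assumption 1.** *We are given optimistic initial weights and a number $B\ge1$ such that $\sum_{j=1}^M\lfloor\log_2(w_jz_j)\rfloor\le B$.*

For example, if $2^{-H}\le z_j\le1$ for all $j$ and $H\ge1$, we may take $w_j=2^H$ for $j\ge1$ and $B=MH$.

**Algorithm 1** AES Procedure, with parameters $n$, $\lambda$ and $b$

1. Initialize $w$ as in Assumption 1 and set $c_1=\dots=c_M=0$.
2. For $k=1,\dots,n$:
   - Draw $X\sim\pi_0$ and set $s=(0,X)$.
   - Repeat:
     - Record $s$.
     - With probability $\lambda$, end the excursion.
     - Choose uniformly one of the ends at the current node. If it is the exit, end the excursion.
     - Propose a move with the kernel at that end and accept it according to Eq. (3).
   - For $j=1,\dots,M$, with $N_j$ the number of states this excursion recorded at node $j$:
     - Set $c_j\leftarrow\max(0,\;c_j+N_j-3d_j)$.
     - If $c_j>b$, set $w_j\leftarrow w_j/2$ and $c_j\leftarrow0$.
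3. Return the estimate in Eq. (5).

With $w^{(k)}$ the weights in force during excursion $k$, the estimate is

$$\hat{\mathcal Z}(h)\doteq\frac1n\sum_{k=1}^n\frac{1}{d_Mw_M^{(k)}}\sum_{(M,x)\text{ recorded in excursion }k}h(x). \tag{5}$$

Thus $\hat{\mathcal Z}\doteq\hat{\mathcal Z}(1)$ estimates $\mathcal Z$, and $\hat{\mathcal Z}(h)/\hat{\mathcal Z}$ estimates $\mathcal I$. Recording a state only updates running sums. The memory used is one particle, one proposed move and $O(M)$ scalars.

Our bounds are stated in terms of the following quantity.

**Definition 2.** *For a bounded function $g=(g_0,\dots,g_M)$ of the state, let*

$$\mathcal E_w(g)\doteq\pi_0(g_0^2)+\sum_{e:\,i\to j}\int\big(g_j(y)-g_i(x)\big)^2\,C_e^w(dx,dy).$$

*Write $\mathcal E$ and $C_e$ for these objects at the ideal weights $w_j=1/z_j$. The* resistance *$R(\rho)$ of a finite measure $\rho$ on the states is the smallest $R\in[0,\infty]$ such that $\rho(g)^2\le R\,\mathcal E(g)$ for all bounded $g$, with $R(\rho)=\infty$ if no finite value works.*

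We regard $\pi_j$ as a measure on the states at node $j$. Taking $g=1$ gives $R(\rho)\ge|\rho|^2$. By Eq. (4), optimistic weights satisfy

$$\mathcal E_w\ge\mathcal E. \tag{6}$$

### 3.1 Bias

Consider one excursion with fixed weights and $0<\lambda<1$. Let $S_0,\dots,S_{L-1}$ be its recorded states. It uses at most $L$ calls. Let $\mu_w$ be the measure that equals $d_jw_j\gamma_j$ at node $j$.

**Lemma 1.** *For any weights there is a function $u$ with $0\le u\le1$ such that, for all bounded $\varphi$,*

$$\mathbb E\sum_{t<L}\varphi(S_t)=\mu_w(u\varphi),\qquad\text{and}\qquad \mathcal E_w(1-u)\le\lambda\,\mathbb E[L].$$

(The value $u(s)$ is the discounted probability that a particle at $s$ finds the exit. The proof is in Appendix A.)

In particular, whatever the weights,

$$\mathbb E[N_j]\le d_jw_jz_j. \tag{7}$$

So the estimator never has positive bias, and frequent visits to node $j$ are evidence that $w_jz_j$ is large.

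The second part of Lemma 1 involves only the length of the excursion that is actually simulated. It does not involve $|\mu_w|$, which may be exponentially larger. Combining it with Eq. (6) and Definition 2 bounds the mass that an excursion misses.

**Lemma 2.** *If $w$ is optimistic and $R(\rho)<\infty$, then $\rho(1-u)\le\sqrt{\lambda R(\rho)\,\mathbb E[L]}$.*

### 3.2 Variance Analysis

The same resistance controls the second moment.

**Lemma 3.** *Let $w$ be optimistic, let $\rho\le\pi$, and let $F=d\rho/d\mu_w$. Then*

$$\mathbb E\Big[\Big(\sum_{t<L}F(S_t)\Big)^2\Big]\le2R(\rho).$$

(The proof is in Appendix B.)

Lemmas 2 and 3 do not require accurate weights. It suffices that the weights stay optimistic and that excursions are short on average.

### 3.3 Parameterization

The only free parameter is the number of excursions $n$. We set

$$\ell\doteq\ln(Mn^2),\qquad D\doteq B(3\ell+2),\qquad \lambda\doteq\frac{D}{mn},\qquad b\doteq\Big\lceil\frac{3\ell}{\lambda}\Big\rceil, \tag{8}$$

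and require $n\ge D$. Since $m\ge3$, this gives $\lambda<1$.

**Lemma 4.** *Under Assumption 1 and Eq. (8), the expected total length of the $n$ excursions is at most $4mn$. With probability at least $1-1/n$ the weights remain optimistic throughout.*

(The proof is in Appendix C.)

These lemmas give our main result.

**Theorem 1.** *Take any library satisfying Assumption 1, and run AES with the parameters in Eq. (8) and $n\ge D$. It makes at most $4mn$ calls in expectation, and $\mathbb E[\hat{\mathcal Z}]\le\mathcal Z$. For every $|h|\le1$,*

$$\mathbb E\left|\frac{\hat{\mathcal Z}(h)}{\mathcal Z}-\pi(h)\right|\le\eta\doteq\inf_{\rho\le\pi}\left\{2\,(1-|\rho|)+5\sqrt{\frac{R(\rho)\,D}{n}}\right\}. \tag{9}$$

(The proof is in Appendix D.)

Taking $\rho=\pi$ shows that $\tilde O(mBR(\pi)/\varepsilon^2)$ calls give mean relative error $\varepsilon$. The infimum lets the analysis discard a hard-to-reach part of the target, which the algorithm need not identify.

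The procedure also samples. Select one recorded target state with probability proportional to its coefficient in Eq. (5), or an arbitrary point if there is none. Since $|\hat{\mathcal Z}(h)/\hat{\mathcal Z}-\hat{\mathcal Z}(h)/\mathcal Z|\le|1-\hat{\mathcal Z}/\mathcal Z|$, the selected point is within total variation distance $\eta$ of $\pi$.

When every node is reachable, the bias can be removed entirely.

**Corollary 1.** *Suppose Assumption 1 holds and a finite bound $\bar R\ge\max_jR(\pi_j)$ is known. With $\tilde O(mB\bar R\log(2/\delta))$ expected calls one can compute weights such that, with probability at least $1-\delta$,*

$$1\le w_jz_j\le4\quad\text{for all }j. \tag{10}$$

*Freeze these weights and set $\lambda=0$. Conditionally on the weights, each further excursion gives an independent, nonnegative and exactly unbiased estimate of $\mathcal Z$. When Eq. (10) holds, its expected cost times its relative variance is at most $8mR(\pi)$.*

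(The proof is in Appendix E.)

## 4 Comparative Evaluation

We now compare AES with existing methods on the same library. In each case the success of the other method implies a bound on the resistance, and Theorem 1 does the rest. Most of the bounds come from the following form of Thomson's principle.

**Lemma 5.** *Suppose that, on some event, we are given a random finite path of states that starts at node $0$ and moves along links. Let $J_0$ and $\rho$ be the laws of its first and last states restricted to that event. Let $J_e$ be the expected counting measure of its crossings of link $e$ in either direction, written as pairs $(x,y)$ with $x$ at the positive end. If the densities below exist, then*

$$R(\rho)\le\int\Big(\frac{dJ_0}{d\pi_0}\Big)^2d\pi_0+\sum_e\int\Big(\frac{dJ_e}{dC_e}\Big)^2dC_e. \tag{11}$$

*Proof.* Telescoping along the path gives $|\rho(g)|\le J_0(|g_0|)+\sum_e\int|g_j(y)-g_i(x)|\,dJ_e$. Now apply the Cauchy–Schwarz inequality. $\square$

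If $J_e\le aC_e$, the corresponding term of Eq. (11) is at most $a|J_e|$. The same holds for $J_0$.

### 4.1 Particle Methods

Fix $A\ge1$. Call a final particle *$A$-stable* if its ancestor at each stage $t=0,\dots,T$ has weight at least $z_{j_t}/A$. Weights are read after resampling, and the ancestor at stage $T$ is the particle itself. Let $\mathcal Z_A$ be the total weight of the $A$-stable final particles.

**Theorem 2.**

*(a) Take any particle method on any schedule of length $T$, and any $A\ge1$. There is $\rho\le\pi$ with*

$$1-|\rho|=\mathbb E\,(1-\mathcal Z_A/\mathcal Z)_+\qquad\text{and}\qquad R(\rho)\le A(1+T^2).$$

*(b) Suppose a schedule uses each link at most once. Start from $\pi$ and follow its kernels $K_-$ back to node $0$. Let $J_t$ be the law of the pair of states at stages $t-1$ and $t$, and put*

$$\sigma^2\doteq\sum_{t=1}^T\chi^2\big(J_t\,\big\|\,\pi_{j_{t-1}}\otimes K_+\big).$$

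*Then $R(\pi)\le2\sigma^2+2T+1$.*

(The proof is in Appendix F.)

To read part (a), take SMCS with $N$ particles and resampling at every stage. Suppose that, with probability $1-\delta$, it underestimates no intermediate constant by more than a factor $a$ and its final estimate is at least $\max(1-\varepsilon,1/a)\,\mathcal Z$. Then part (a) applies with $A=aN$ and gives $1-|\rho|\le\varepsilon+\delta$. Under Assumption 1, AES therefore reaches mean relative error $3\varepsilon+2\delta$ with

$$\tilde O\big(mB\,aNT^2/\varepsilon^2\big)$$

calls. The competing schedule may have been chosen with full knowledge of the integrand, from exponentially many candidates.

The quantity $\sigma^2$ in part (b) is the usual formula for the asymptotic relative variance of SMCS with multinomial resampling [6]. A bound on that asymptotic variance thus gives a finite-sample guarantee for AES.

### 4.2 Tempering and Flat-Histogram Methods

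Fix any weights, set $\lambda=0$, and replace the exit by a fresh draw from $\pi_0$. The result is a reversible chain with stationary law $\mu_w/|\mu_w|$, which we call the *tempering chain*. Depending on the library, it is a simulated tempering or a multicanonical sampler.

For libraries of identity links and reversible loops we also consider *parallel tempering*, which keeps one replica at each node. Each update is a loop move, a redraw at node $0$, or a Metropolis swap across a link.

**Theorem 3.**

*(a) Suppose that for some weights the tempering chain has spectral gap at least $1/\tau$ and gives node $j$ stationary probability $p_j$. Then, for every $j$,*

$$R(\pi_j)\le3\,(1+\tau/p_0+\tau/p_j).$$

*(b) Run parallel tempering in stationarity for a fixed sequence of $T$ updates. Suppose the replica that ends at node $M$ has visited node $0$ with probability at least $1-\delta$. Then some $\rho\le\pi$ has $|\rho|\ge1-\delta$ and $R(\rho)\le2T^2+T+1$.*

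(The proof is in Appendix G.)

At the ideal weights, $p_j=d_j/m$. So if the ideal chain has relaxation time at most a known $\tau\ge1$, Corollary 1 learns every ideal weight within a factor of 4 using $\tilde O(m^2B\tau)$ calls. Nothing is assumed about mixing within a node, on part of the library, or under any other weights.

### 4.3 Multimodal Integrands

Consider a ladder of nodes $0,\dots,M$ on a common space. Neighbors are joined by identity links, and each node $j\ge1$ has a reversible loop $P_j$.

**Theorem 4.** *Suppose $\pi_j=\sum_k a_{jk}\nu_{jk}$ for each $j$, with countably many probability measures $\nu_{jk}$ and positive weights $a_{jk}$. Suppose that $|\nu_{j-1,k}\wedge\nu_{jk}|\ge1/2$ for all $j\ge1$ and $k$. Suppose also that, for some $\tau\ge1$, all $j\ge1$ and all bounded $g$,*

$$\sum_ka_{jk}\mathbb V_{\nu_{jk}}(g)\le\tau\int\big(g(y)-g(x)\big)^2\pi_j(dx)P_j(x,dy). \tag{12}$$

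*Then*

$$R(\pi)\le35\,M\tau\,\Xi,\qquad\text{where}\quad \Xi\doteq\max_j\sum_k\frac{a_{Mk}^2}{a_{jk}}.$$

(The proof is in Appendix H.)

Condition (12) asks only for mixing inside each component. The resulting cost of AES is $\tilde O(M^2B\tau\Xi/\varepsilon^2)$. Unlike the bounds in [11, 13, 16], it involves neither the number of components nor their smallest weight. For example, if the components are the $k!$ relabelings of a symmetric mixture posterior and have equal weights at every node, then $\Xi=1$.

### 4.4 Lower Bounds

The following bounds apply to every algorithm that accesses the library through calls. The algorithm may use unlimited memory and may apply kernels and ratios at any points.

**Theorem 5.**

*(a) Let $M\ge1$, $\tau\ge1$ and $0<\varepsilon\le1/32$. There are two libraries with $m=4M+1$ and $\max_jR(\pi_j)\le9M\tau$, which satisfy Assumption 1 with the same weights and $B=1$. Any algorithm that has relative error at most $\varepsilon$ with probability $3/4$ on both needs at least $M^2\tau/(64\varepsilon^2)$ expected calls on one of them.*

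*(b) Let $H\ge2$ be an integer. There is a family of libraries with $m=8H+1$, satisfying Assumption 1 with the same weights and $B=H$, with two properties.*

- *On each library, some one-particle method with $T=H+1$ has relative error at most $2^{-H}$, and its particle is $2^H$-stable.*
- *Any algorithm that approximates $\mathcal Z$ within a factor of 2 with probability $3/4$ on every library needs at least $(2^H-1)/2$ expected calls on one of them.*

(The proof is in Appendix I.)

By part (a), the worst-case cost in Theorem 1 is optimal up to the factor $B$ and logarithms. The cost after tuning in Corollary 1 is optimal up to a constant. By part (b), the linear dependence on $A$ that results from Theorem 2(a) is unavoidable, up to factors polynomial in $m$, $B$ and $T$. Without a stability condition, a schedule can act as a password.

## 5 Conclusion

We have shown that antithetic kernels and a stopping rule can replace both the schedule and the population of a non-collapsing annealing method, at polynomial cost. The method needs a library whose kernels can be simulated in both directions, and crude bounds on the normalizing constants. Its error is governed by the resistance between the proposal and the target, with no assumption on mixing.

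The comparisons are polynomial, and we do not claim that AES is faster than a well-tuned SMCS sampler. They cover schedules fixed in advance, and do not cover schedules adapted to the particles during a run. Whether the factor $B$ can be removed from Theorem 1 remains open.

## Appendix

### A Proof of Lemma 1

Let $P$ be the sub-Markov kernel of one step without the $\lambda$-test. It chooses an end, dies at the exit, and otherwise proposes a move and accepts or rejects it. Let $\kappa=1-P1$. This equals $1/d_0$ at node $0$ and vanishes elsewhere, so $\kappa\mu_w=\pi_0$.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu_w)$. By Eq. (4), the flux of accepted moves across link $e$ under $\mu_w$ is $C_e^w$ in each direction. Hence $P$ is self-adjoint, and

$$\langle g,(I-P)g\rangle=\mu_w(\kappa g^2)+\tfrac12\int\big(g(s')-g(s)\big)^2\mu_w(ds)P(s,ds')=\mathcal E_w(g). \tag{13}$$

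Put $G=\sum_{t\ge0}(1-\lambda)^tP^t$ and $u=G\kappa$. Then $0\le u\le\sum_tP^t(1-P1)\le1$, because the last sum telescopes. By self-adjointness,

$$\mathbb E\sum_{t<L}\varphi(S_t)=\pi_0(G\varphi)=\langle\kappa,G\varphi\rangle=\langle u,\varphi\rangle.$$

This is the first claim. In particular, $\mathbb E[L]=\langle u,1\rangle$.

Next, $(I-P)u=\kappa-\lambda Pu$ and $(I-P)1=\kappa$. So $v=1-u$ satisfies $(I-P)v=\lambda Pu$. By Eq. (13),

$$\mathcal E_w(v)=\lambda\langle v,Pu\rangle=\lambda\langle Pv,u\rangle\le\lambda\langle1,u\rangle=\lambda\,\mathbb E[L].\qquad\square$$

### B Proof of Lemma 3

We may assume $0<R(\rho)<\infty$. Both $F$ and $g\doteq GF$ are bounded and nonnegative. By the Markov property and Lemma 1,

$$\mathbb E\Big[\Big(\sum_tF(S_t)\Big)^2\Big]\le2\,\mathbb E\sum_tF(S_t)\sum_{t'\ge t}F(S_{t'})=2\langle uF,g\rangle\le2\rho(g).$$

Since $F=(I-P)g+\lambda Pg$, Eqs. (13) and (6) give

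$$\rho(g)=\langle F,g\rangle=\mathcal E_w(g)+\lambda\langle g,Pg\rangle\ge\mathcal E(g)\ge\rho(g)^2/R(\rho).$$

Hence $\rho(g)\le R(\rho)$. $\square$

### C Proof of Lemma 4

Let $\mathbb E_k$ denote expectation given everything before excursion $k$. Let $N_j^{(k)}$ be the count at node $j$ in that excursion.

From any recorded state, the expected number of remaining records, including the current one, is at most $1/\lambda$. Expanding powers over ordered times, and using the strong Markov property for the second bound, we get for integers $p\ge1$ and $a\ge0$

$$\mathbb E_k\big[(N_j^{(k)})^p\big]\le p!\,\lambda^{1-p}\,\mathbb E_k\big[N_j^{(k)}\big],\qquad \mathbb E_k\big[(N_j^{(k)}-a)_+\big]\le\lambda^{-1}\,\mathbb P_k\big(N_j^{(k)}>a\big). \tag{14}$$

Call node $j\ge1$ *heavy* while $w_jz_j\ge2$ and *light* afterwards. A light node stays light. By Eq. (7) it has $\mathbb E_k[N_j^{(k)}]\le2d_j$, whatever the other weights are.

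*Optimism.* Let $\theta=\lambda/3$. If $j$ is light at excursion $k$, summing the first bound in Eq. (14) gives

$$\mathbb E_k\big[e^{\theta N_j^{(k)}}\big]\le1+\tfrac32\theta\,\mathbb E_k\big[N_j^{(k)}\big]\le e^{3\theta d_j}.$$

Fix $k_0$. On the event that $j$ is light at $k_0$, the process $\exp\big(\theta\sum_{k=k_0}^{k_1}(N_j^{(k)}-3d_j)\big)$ is therefore a nonnegative supermartingale in $k_1$. By the maximal inequality, the sum ever exceeds $b$ with probability at most $e^{-\theta b}\le e^{-\ell}$.

Optimism can be lost only by halving the weight of a light node. The counter of a node is zero when it becomes light, so such a halving requires one of these sums to exceed $b$. A union bound over $j$ and $k_0$ gives probability at most $Mne^{-\ell}=1/n$.

*Length.* Divide the period in which $j$ is heavy into phases of constant $w_j$. There are at most $B_j\doteq\lfloor\log_2(w_j^{(1)}z_j)\rfloor$ phases.

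The sum of $N_j^{(k)}-3d_j$ over a phase is at most the last value of $c_j$ in that phase, read before any reset. That value is at most $b$ plus the overshoot $(c_j-b)_+$. The counters are integers. So, by the second bound in Eq. (14), the conditional expected overshoot in an excursion is at most $1/\lambda$ times the conditional probability of a halving. The expected total overshoot while $j$ is heavy is thus at most $B_j/\lambda$.

While $j$ is light, $N_j^{(k)}-3d_j$ has negative conditional mean. Therefore

$$\mathbb E\sum_{k=1}^nN_j^{(k)}\le3d_jn+B_j(b+1/\lambda).$$

Node $0$ contributes at most $d_0n$ by Eq. (7). Finally, $b+1/\lambda\le(3\ell+2)/\lambda$ and $\sum_jB_j\le B$. The expected total length is at most $3mn+D/\lambda=4mn$. $\square$

### D Proof of Theorem 1

The cost bound is Lemma 4, and $\mathbb E[\hat{\mathcal Z}]\le\mathcal Z$ follows from Eq. (7).

Fix $\rho\le\pi$ with $R\doteq R(\rho)<\infty$. Let $I_k$ indicate that $w^{(k)}$ is optimistic, let $L_k$ be the length of excursion $k$, and write $\mu_k=\mu_{w^{(k)}}$. Summing over the states of that excursion, define

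$$Y_k(h)=\sum_t\Big(h\frac{d\pi}{d\mu_k}\Big)(S_t),\qquad U_k(h)=I_k\sum_t\Big(h\frac{d\rho}{d\mu_k}\Big)(S_t).$$

Then $\hat{\mathcal Z}(h)/\mathcal Z=n^{-1}\sum_kY_k(h)$, and $|Y_k(h)-U_k(h)|\le Y_k(1)-U_k(1)$.

By Lemmas 1 and 2, for every $|h|\le1$,

$$\big|\mathbb E_k[U_k(h)]-\rho(h)\big|\le\beta_k\doteq(1-I_k)|\rho|+\sqrt{\lambda R\,\mathbb E_k[L_k]}.$$

Lemma 4, Jensen's inequality and $|\rho|\le\sqrt R$ give

$$\beta\doteq\frac1n\sum_k\mathbb E[\beta_k]\le\frac{\sqrt R}{n}+\sqrt{4\lambda mR}=\frac{\sqrt R}{n}+2\sqrt{\frac{RD}{n}}.$$

Now split the error into four terms:

$$\begin{aligned}\Big|\frac{\hat{\mathcal Z}(h)}{\mathcal Z}-\pi(h)\Big|\le{}&\frac1n\sum_k\big(Y_k(1)-U_k(1)\big)+\Big|\frac1n\sum_k\big(U_k(h)-\mathbb E_k[U_k(h)]\big)\Big|\\&+\frac1n\sum_k\beta_k+(1-|\rho|).\end{aligned}$$

Since $\mathbb E_k[Y_k(1)]\le1$, the first term has mean at most $1-|\rho|+\beta$. The second is an average of martingale differences, each with second moment at most $2R$ by Lemma 3. Its mean is at most $\sqrt{2R/n}$. The expected error is therefore at most

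$$2(1-|\rho|)+4\sqrt{RD/n}+\big(\sqrt2+2/\sqrt n\big)\sqrt{R/n}.$$

The condition $n\ge D$ forces $n\ge2$, hence $D>6$ and $n\ge7$. So $\sqrt2+2/\sqrt n\le\sqrt D$, which proves Eq. (9). $\square$

### E Proof of Corollary 1

The dynamics of Algorithm 1 do not depend on which node is the target. So Theorem 1 applies to the analogue of Eq. (5) at each node $j\ge1$.

Take $n\ge1600\bar RD$. Each estimate $\hat z_j$ then has mean relative error at most $1/8$, so it lies in $[z_j/2,\,3z_j/2]$ with probability at least $3/4$. Let $\tilde z_j$ be the median over an odd number of independent runs, at least $8\ln(M/\delta)$ in all. By Hoeffding's inequality, all the medians lie in their intervals with probability at least $1-\delta$. Set $w_j=2/\tilde z_j$, or $w_j=1$ if $\tilde z_j=0$. This gives Eq. (10).

Now fix any positive weights and let $c=\min_jw_jz_j>0$, so that $\mathcal E_w\ge c\,\mathcal E$. Lemma 1 gives $\mathbb E[L]\le|\mu_w|$ and

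$$\pi(1-u)^2\le\lambda R(\pi)\,|\mu_w|/c.$$

Let $\lambda\downarrow0$. By monotone convergence, an excursion with $\lambda=0$ has mean length at most $|\mu_w|$ and its estimate has mean $\mathcal Z$. Under Eq. (10) we have $|\mu_w|\le4m$. The same limit in Lemma 3 bounds the relative second moment by $2R(\pi)$. $\square$

### F Proof of Theorem 2

*(a)* Select at most one $A$-stable final particle, choosing a particle of weight $W$ with probability $W/\max(\mathcal Z,\mathcal Z_A)$. We apply Lemma 5 to its ancestral line.

Since $r_e\Gamma_e^+\le\Gamma_e^-$, induction shows that the particles at stage $t$ satisfy $\mathbb E\sum W\delta_X\le\gamma_{j_t}$. At stage $T$ this gives $\rho\le\pi$. By construction, $|\rho|=\mathbb E\min(1,\mathcal Z_A/\mathcal Z)$. The line begins at a particle with $AW\ge1$, so $J_0\le A\pi_0$.

Consider a stage that crosses link $e$ from $i$ to $j$. A move $(X,Y)$ can lie on the selected line only if $W\ge z_i/A$ and some copy of $Y$ receives weight at least $z_j/A$. By Markov's inequality, the conditional probability that both happen is at most

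$$AW\min\big(1/z_i,\;r_e(X,Y)/z_j\big).$$

Summing over particles and taking expectations, this stage contributes to $J_e$ at most

$$A\min(1/z_i,\;r_e/z_j)\,\Gamma_e^+=A\,C_e.$$

If the schedule uses $e$ exactly $k_e$ times, then $J_e\le Ak_eC_e$ and $|J_e|\le k_e$. Lemma 5 gives $R(\rho)\le A(1+\sum_ek_e^2)\le A(1+T^2)$.

*(b)* Assume $\sigma^2<\infty$, and apply Lemma 5 to the backward path read from node $0$ to node $M$. Let $\xi_t$ be the law of its state at stage $t$, and let $q_t=1+\chi^2(J_t\|\pi_{j_{t-1}}\otimes K_+)$.

Marginalizing can only decrease $\chi^2$, so $1+\chi^2(\xi_t\|\pi_{j_t})\le q_{t+1}$ for $t<T$. The same holds at $t=T$ with $q_{T+1}\doteq1$. In particular, the first term of Eq. (11) is at most $q_1$.

For the link at stage $t$, the measure $C_e$ is the minimum of $\pi_{j_{t-1}}(dx)K_+(x,dy)$ and $\pi_{j_t}(dy)K_-(y,dx)$. Also $J_t=\xi_t(dy)K_-(y,dx)$. Since $1/\min(a,a')\le1/a+1/a'$, this link contributes at most $q_t+q_{t+1}$. The total is at most

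$$q_1+\sum_{t=1}^T(q_t+q_{t+1})=2\sigma^2+2T+1.\qquad\square$$

### G Proof of Theorem 3

*(a)* The Dirichlet form of the tempering chain with respect to $\mu_w$ is $\mathcal E_w$ with $\pi_0(g_0^2)$ replaced by $\mathbb V_{\pi_0}(g_0)$. It is therefore at most $\mathcal E_w$. Every $w_jz_j$ is at most $|\mu_w|$, so $\mathcal E_w\le|\mu_w|\,\mathcal E$.

With $\bar\mu=\mu_w/|\mu_w|$, the spectral gap now gives $\mathbb V_{\bar\mu}(g)\le\tau\mathcal E(g)$. Since $p_j\big(\pi_j(g)-\bar\mu(g)\big)^2\le\mathbb V_{\bar\mu}(g)$ and $\pi_0(g)^2\le\mathcal E(g)$,

$$|\pi_j(g)|\le\Big(1+\sqrt{\tau/p_0}+\sqrt{\tau/p_j}\Big)\sqrt{\mathcal E(g)}.$$

Squaring proves the claim.

*(b)* Follow the final replica from its last visit to node $0$, on the event that there is one. Stationarity gives $\rho\le\pi$ and $J_0\le(T+1)\pi_0$.

A loop update contributes at most $C_e$ to $J_e$. A swap carries a state $x$ from node $i$ to node $j$ with density

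$$\int\min\big(\pi_i(x)\pi_j(y),\;\pi_j(x)\pi_i(y)\big)\,dy\le\min\big(\pi_i(x),\pi_j(x)\big),$$

where densities are taken with respect to a common dominating measure. Counting both directions, a swap contributes at most $2C_e$. Thus $J_e\le2TC_e$ and $\sum_e|J_e|\le T$, and Lemma 5 gives the bound. $\square$

### H Proof of Theorem 4

Fix a bounded $g$ and write

$$\bar g_{jk}=\nu_{jk}(g_j),\quad V_{jk}=\mathbb V_{\nu_{jk}}(g_j),\quad \omega_{jk}=\nu_{j-1,k}\wedge\nu_{jk},\quad \alpha_{jk}=\min(a_{j-1,k},a_{jk}).$$

Let $\Delta_{jk}=\bar g_{jk}-\bar g_{j-1,k}$. Pointwise, $\Delta_{jk}=(\bar g_{jk}-g_j)+(g_j-g_{j-1})+(g_{j-1}-\bar g_{j-1,k})$. Squaring and integrating against $\omega_{jk}$ gives

$$\Delta_{jk}^2\le6\Big(V_{jk}+V_{j-1,k}+\omega_{jk}\big((g_j-g_{j-1})^2\big)\Big).$$

We have $\sum_k\alpha_{jk}\omega_{jk}\le\pi_{j-1}\wedge\pi_j$, which is $C_e$ for the identity link. We also have $\sum_ka_{0k}(V_{0k}+\bar g_{0k}^2)=\pi_0(g_0^2)$. Together with Eq. (12), these give

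$$\sum_{j\ge1,\,k}\alpha_{jk}\Delta_{jk}^2\le12\tau\,\mathcal E(g),\qquad \sum_ka_{0k}\bar g_{0k}^2\le\mathcal E(g).$$

Finally, $\pi(g)=\sum_ka_{Mk}\big(\bar g_{0k}+\sum_{j\ge1}\Delta_{jk}\big)$ and $\sum_ka_{Mk}^2/\alpha_{jk}\le2\Xi$. By the Cauchy–Schwarz inequality,

$$|\pi(g)|\le\sqrt{\Xi\,\mathcal E(g)}+\sqrt{24M\tau\,\Xi\,\mathcal E(g)}.$$

The result follows because $(1+\sqrt{24})^2<35$. $\square$

### I Proof of Theorem 5

*(a)* We use a two-point testing argument. On the space $\{0,\dots,M\}$ let $\gamma_0=\delta_0$ and $\gamma_j=q^{j-1}\delta_{j-1}+q^j\delta_j$ for $j\ge1$. The two libraries have $q=1$ and $q=e^{16\varepsilon/M}$. Consecutive nodes are joined by identity links. Each node $j\ge1$ has a loop that redraws from $\pi_j$ with probability $1/\tau$ and otherwise stays put.

Then $m=4M+1$. For $j\ge1$ we have $2\le z_j\le2\sqrt e$, so $w_j=1/2$ and $B=1$ satisfy Assumption 1.

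Consider the path of states $(0,0),(1,0),(1,1),(2,1),(2,2),\dots$. Each identity step has $C_e$-mass at least $1/3$, and each loop step has $C_e$-mass at least $1/(5\tau)$. Stopping the path at a $\pi_j$-distributed state, Lemma 5 gives $R(\pi_j)\le1+3M+5M\tau\le9M\tau$.

Neither $\pi_0$ nor any ratio depends on $q$, so only loop calls are informative. The Kullback–Leibler divergence from the first library to the second, for one such call, is at most

$$\frac1\tau\ln\cosh\Big(\frac{\ln q}{2}\Big)\le\frac{(\ln q)^2}{8\tau}=\frac{32\varepsilon^2}{M^2\tau}.$$

The two values of $\mathcal Z$ differ by a factor of at least $e^{8\varepsilon}>(1+\varepsilon)/(1-\varepsilon)$. An accurate algorithm therefore tells the libraries apart with both error probabilities at most $1/4$. This requires total divergence at least $\frac12\ln3>\frac12$. By the chain rule, its expected number of calls on the first library is at least $M^2\tau/(64\varepsilon^2)$.

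*(b)* Node $0$ holds the empty string. For $t=1,\dots,H$ and $a\in\{0,1\}$, node $(t,a)$ has space $\{0,1\}^t$ and carries counting measure on the strings that end in $a$. Each node is linked to both nodes of the next level. The kernel $K_+$ appends the bit of the destination node, and $K_-$ deletes the last bit. Both nodes of level $H$ are joined to the target by identity links. There are $4H$ links, so $m=8H+1$.

In the null library, $\gamma_M=\delta_{0^H}$. For each string $s\ne0^H$ of length $H$ there is an alternative library with $\gamma_M=\delta_{0^H}+2^H\delta_s$. Ideal weights at the intermediate nodes, together with $w_M=1$, satisfy Assumption 1 with $B=H$.

On the schedule that spells $0^H$ in the null library, or $s$ in an alternative, one particle keeps weight $1$ until the last step. It then returns $1$ or $2^H$ respectively. Its relative error is at most $2^{-H}$, and it is $2^H$-stable.

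The null library and the library for $s$ answer every call identically unless a ratio is evaluated at the pair $(s,s)$. Their normalizing constants differ by a factor greater than $4$. So on the null library a correct algorithm must evaluate a ratio at $(s,s)$ with probability at least $1/2$, for each of the $2^H-1$ strings $s$. Summing over $s$ gives the bound. $\square$
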